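# An $\mathcal O(n\log n/(\log\log n)^{1-\varepsilon})$ Cutting Plane Algorithm for Structured Output Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of a cutting plane iteration for structured output ranking with a complete preference graph. Blaschko, Mittal and Rahtu find the maximally violated constraint for $n$ sorted samples and arbitrary loss values in $\mathcal O(n\log n)$ time. We show that this is not optimal. For every $\varepsilon>0$, a deterministic algorithm finds the same slack-rescaled constraint, exactly, in $\mathcal O(n\log n/(\log\log n)^{1-\varepsilon})$ time. The bound holds for arbitrary real inputs. For fixed-point inputs of $\mathcal O(\log n)$ bits it holds on a word RAM and includes sorting. The improvement comes from a faster algorithm for offline weighted dominance sums in the plane. We further show that margin rescaling needs only linear time, and that linear time suffices for slack rescaling if $\mathcal O(n^{1+\varepsilon})$ pairs may be omitted.

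## 1 Introduction

Pairwise ranking objectives have quadratically many terms, so training depends on summing these terms without listing them. Joachims [10] computed a cutting plane in $\mathcal O(nR)$ time for $n$ sorted samples with $R$ possible ranks. Airola et al. [1] obtained $\mathcal O(n\log n)$ for unweighted pairs using search trees. Blaschko, Mittal and Rahtu [3] obtained $\mathcal O(n\log n)$ for structured output ranking, where slack rescaling weights each pair by its difference in loss. They also noted an $\mathcal O(n\log R)$ bound for $R$ distinct loss values.

The underlying task is to compute weighted dominance sums in the plane. For unit weights, Chan and Pătraşcu [4] achieve $\mathcal O(n\sqrt{\log n})$ on a word RAM by packing short counters into words. This does not help when the weights are real numbers or fill a word, as losses do. For such weights, $\mathcal O(n\log n)$ is the best published bound that we know of. Chazelle [5] proved a lower bound of $\Omega(n\log\log n)$ for weighted orthogonal range sums computed by additions and subtractions.

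Neither standard approach can do better than $n\log n$. Maintaining partial sums online with word-size updates costs $\Omega(\log n)$ per operation [12]. Any cover of the complete graph by complete bipartite graphs, such as the one in [3], has at least $n\log_2 n$ vertices in total [8].

Our main result saves a factor of $(\log\log n)^{1-\varepsilon}$ (Section 3). We cut the problem into blocks so small that the same blocks recur many times, express each block through three sparse matrices, and evaluate equal blocks together.

The last step builds on recent work on Fourier circuits. Alman showed that a matrix with at most $t$ nonzero entries in each row and column can be applied to a large batch of vectors at a cost per entry polylogarithmic in $t$; see Ye [13, Lemma 15.2(a)]. That lemma bounds the size of a rational circuit. We also need to bound the time to construct the circuit and the size of its numbers. Section 4 therefore gives a short, explicit proof of a version with cost $t^{\varepsilon}$. Section 5 treats two cases in which linear time suffices.

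## 2 Structured Output Ranking

We use the setting of [3]. Sample $i$ has a joint feature vector $\phi_i$, a loss $\Delta_i$, and a score $s_i=\langle w,\phi_i\rangle$. The complete preference graph has edge set $\mathcal E=\{(i,j):\Delta_i<\Delta_j\}$. Training minimizes a regularizer plus a slack variable $\xi$, subject to

$$\sum_{(i,j)\in\mathcal E}\nu_{ij}(\Delta_j-\Delta_i)(1-s_i+s_j)\le\xi\qquad\text{(slack rescaling)}\tag{1}$$

or

$$\sum_{(i,j)\in\mathcal E}\nu_{ij}(\Delta_j-\Delta_i-s_i+s_j)\le\xi\qquad\text{(margin rescaling)}\tag{2}$$

for all $\nu\in\{0,1\}^{\mathcal E}$. A maximally violated constraint selects the positive terms. An iteration must return it as a pair $(\alpha,\delta)$, representing $\delta-\langle w,\sum_i\alpha_i\phi_i\rangle\le\xi$.

For slack rescaling, the selected pairs are $\mathcal V=\{(i,j):\Delta_i<\Delta_j,\ s_i<s_j+1\}$. Put

$$\alpha_i^+=\sum_{j:(i,j)\in\mathcal V}(\Delta_j-\Delta_i),\qquad \alpha_j^-=\sum_{i:(i,j)\in\mathcal V}(\Delta_j-\Delta_i).\tag{3}$$

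Then $\alpha=\alpha^+-\alpha^-$ and $\delta=\sum_j\alpha_j^-$.

As in [3, Algorithm 2], the input consists of the losses, the scores, and their sorted orders. We charge one unit for each arithmetic operation or comparison on reals, and for each operation or memory access on $\mathcal O(\log n)$-bit integers. All index computations and table constructions are counted. Logarithms are to base 2 unless indicated.

## 3 Cutting Plane Algorithm

**Theorem 1 (Slack Rescaling).** *Fix $\varepsilon>0$, and let $R\le n$ be the number of distinct loss values. A deterministic algorithm computes the maximally violated constraint (1) exactly in time*

$$\mathcal O\!\left(n(\log\log n)^{\varepsilon}\Big(1+\frac{\log R}{\log\log n}\Big)\right)\subseteq\mathcal O\!\left(\frac{n\log n}{(\log\log n)^{1-\varepsilon}}\right).\tag{4}$$

*If losses and scores are fixed-point numbers of $\mathcal O(\log n)$ bits, the same bound holds for unsorted input on a word RAM with $\Theta(\log n)$-bit words.*

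Consider a list of items with keys $\kappa_p\in\{0,\dots,R-1\}$ and real weights $x_p$. Its *dominance sums* are

$$\sigma_p=\sum_{q<p,\ \kappa_q<\kappa_p}x_q.\tag{5}$$

Algorithm 1 reduces an iteration to four instances of (5) of length $2n$.

**Algorithm 1** Finding the maximally violated slack-rescaled constraint.

1. For each $i$, create a *source* at value $s_i$ and a *query* at value $s_i+1$. The key of both is the rank of $\Delta_i$ among the distinct losses, counted from zero.
2. Merge sources and queries by increasing value, placing queries first in a tie.
3. Give the queries weight zero. Evaluate (5) once with source weights $1$ and once with source weights $\Delta_i$. If the results at query $j$ are $c_j$ and $m_j$, set $\alpha_j^-=c_j\Delta_j-m_j$.
4. Reverse the list, replace each key $\kappa$ by $R-1-\kappa$, and give the sources weight zero. Evaluate (5) with query weights $1$ and with query weights $\Delta_j$. If the results at source $i$ are $c_i'$ and $m_i'$, set $\alpha_i^+=m_i'-c_i'\Delta_i$.
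5. Return $\alpha=\alpha^+-\alpha^-$ and $\delta=\sum_j\alpha_j^-$.

After step 2, source $i$ precedes query $j$ and has a smaller key exactly when $(i,j)\in\mathcal V$. The algorithm therefore computes (3), with $\mathcal O(n)$ work outside the four evaluations.

Algorithm 2 evaluates (5) by reading the keys in base $B$, a standard reduction (cf. [4]). We may assume that $n$ exceeds a suitable constant, and set

$$b=\lfloor\tfrac12\log\log n\rfloor,\qquad B=2^b\le\sqrt{\log n}.$$

A *pattern* is a string $d\in\{0,\dots,B-1\}^B$. Its $B\times B$ matrix is $A_d[p,q]=\mathbf 1(q<p,\ d_q<d_p)$.

**Algorithm 2** Weighted dominance sums.

Set $\sigma=0$. For each round $r=0,\dots,\lceil\log_BR\rceil-1$:

1. Stably sort the original list into groups by $\lfloor\kappa_p/B^{r+1}\rfloor$. Give item $p$ the digit $d_p=\lfloor\kappa_p/B^r\rfloor\bmod B$.
2. Pad each group with zero-weight items to a multiple of $B$, and cut it into blocks of $B$ consecutive items.
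3. Sweep over the blocks of each group. For each digit, keep the total weight of that digit in earlier blocks of the group. At each block, form the prefix sums of these $B$ totals, and for each item $p$ add to $\sigma_p$ the total for digits below $d_p$.
4. Bucket all blocks by their pattern of digits. For each pattern $d$, multiply the weight vectors of its blocks by $A_d$, and add the results to $\sigma$.

A pair with $q<p$ and $\kappa_q<\kappa_p$ lies in one group and has $d_q<d_p$ in exactly one round, that of the most significant digit at which the keys differ. In that round, step 3 counts the pair if its items are in different blocks, and step 4 counts it otherwise. No other pair is counted, so the algorithm is correct.

### 3.1 Complexity

The cost is governed by step 4. Call a matrix *$t$-sparse* if every row and every column has at most $t$ nonzero entries.

**Lemma 1.** *For every pattern $d$ we have $A_d=S_0+S_2LS_1$. Here $S_0,S_1,S_2$ are $b^2$-sparse 0-1 matrices with at most $2B$ rows and columns, and $L$ can be applied in $\mathcal O(B)$ operations.*

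*Proof.* Write the digits as $b$-bit strings. For each binary string $\omega$ of length less than $b$, list in increasing order the positions whose digit begins with $\omega$. Cut this list into *chunks* of $b$ positions, the last possibly shorter. There are $B-1$ lists, of total length $bB$, and hence fewer than $2B$ chunks. Each position belongs to $b$ chunks.

For a chunk $C$ of list $\omega$, put $S_1[C,q]=1$ if $q\in C$ and $d_q$ begins with $\omega0$. Put $S_2[p,C]=1$ if $p\in C$ and $d_p$ begins with $\omega1$. Both matrices are $b$-sparse. Let $L$ replace the value of each chunk by the sum of the values of earlier chunks in the same list.

We have $d_q<d_p$ exactly when, for some $\omega$, the digits begin with $\omega0$ and $\omega1$ respectively, and this $\omega$ is unique. Thus $S_2LS_1$ counts once each pair of $A_d$ whose positions lie in different chunks of list $\omega$, and counts nothing else. Let $S_0$ contain the remaining pairs. Each of them shares a chunk, so $S_0$ is $b^2$-sparse. ∎

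The next statement is proved in Section 4.

**Lemma 2 (Sparse Batches).** *Fix $\varepsilon>0$. For all $D,t\ge2$ there is an integer $J\le2^{(t\log D)^{\mathcal O(1)}}$ with the following property. Given a $t$-sparse 0-1 matrix $A$ of order $D$, one can construct in time $2^{(t\log D)^{\mathcal O(1)}}$ a procedure that multiplies $A$ by any $J$ vectors in $\mathcal O(JDt^{\varepsilon})$ operations. On integer inputs, all intermediate values are integers, at most $(t\log D)^{\mathcal O(1)}$ bits longer than the longest input.*

**Theorem 2 (Dominance Sums).** *For $R\le n$, the sums (5) of a list of length $n$ can be computed in time (4). For integer weights of $\mathcal O(\log n)$ bits, this holds on the word RAM.*

*Proof.* A round has at most $\lceil R/B\rceil$ groups, so the padded length is at most $n+R+B=\mathcal O(n)$. Steps 1–3 take $\mathcal O(n)$ time, using counting sort and $\mathcal O(B)$ work per block.

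There are $2^{bB}=n^{o(1)}$ patterns. Each fits in a word and is read from its block in $\mathcal O(B)$ time, so bucketing also takes $\mathcal O(n)$ time.

Pad the matrices of Lemma 1 with zeros to order $D=2B$, and apply Lemma 2 with $t=b^2$ and exponent $\varepsilon/2$. Since

$$(t\log D)^{\mathcal O(1)}=(\log\log n)^{\mathcal O(1)}=o(\log n),$$

we have $J=n^{o(1)}$, and the procedures for all patterns can be constructed in $n^{o(1)}$ time. They apply $A_d$ to $J$ blocks in $\mathcal O(JBb^\varepsilon)$ operations.

Process each bucket $J$ blocks at a time, filling its last batch with zero vectors. This adds at most $2^{bB}J=n^{o(1)}$ blocks. A round therefore costs $\mathcal O(nb^\varepsilon)$, and there are at most $1+(\log R)/b$ rounds. This gives (4).

Every round starts from the original weights. By Lemma 2, if these are integers of $\mathcal O(\log n)$ bits, so are all intermediate values. ∎

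*Proof of Theorem 1.* Use Theorem 2 in Algorithm 1. Fixed-point inputs can be scaled to integers of $\mathcal O(\log n)$ bits and radix sorted in $\mathcal O(n)$ time. ∎

## 4 Batched Sparse Products

In this section we prove Lemma 2. We first give a fast procedure for sums of convolutions along different axes of an array, and then reduce a sparse matrix to four such sums.

Several ideas are borrowed. Alman's construction, as described in [13, Section 15.2], also reduces a sparse matrix to a sum over coordinate directions and uses a double commutator. The network of OpenAI [11] pairs a low-rank rational matrix with orthogonality over $\mathbb F_2$. Lemma 3 supplies such a pairing by the polynomial method of Frankl and Wilson [7], and its case $q=2$ gives the triples used in [11]. Identity (7) is a form of the register trick of Ben-Or and Cleve [2].

**Definition 1 (Program).** *A program on a finite set $I$ is a sequence of passes over arrays in $\mathbb R^I$. A pass forms a new array in one of four ways: permuting the entries of an earlier array, multiplying them by fixed integers, dividing them by a fixed integer, or adding two earlier arrays. Every division must be exact when the input is integral.*

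A pass costs $\mathcal O(|I|)$ operations once its table is stored. A program on $I$ also runs on any $I\times I'$, acting separately on each copy of $I$.

**Definition 2 (Axis sum).** *Let $G=\mathbb F_2^\ell$ with $\ell\ge1$. On arrays indexed by $G^N$, let $T_a(g)$ translate coordinate $a$ by $g$. An $(N,\ell)$-axis sum is an operator*

$$K=\sum_{a=1}^N\sum_{g\in G}f_a(g)T_a(g),\qquad f_a:G\to\mathbb Z.$$

*Its weight is $\|f\|=\sum_{a,g}|f_a(g)|$.*

**Lemma 3.** *For $N\ge4$ one can construct vectors $u_a\in\mathbb F_2^m$ and $\beta_a,\gamma_a\in\mathbb Z^m$ for $1\le a\le N$, and an integer $\rho>0$, such that*

$$\langle u_a,u_a\rangle=1,\qquad\langle\beta_a,\gamma_a\rangle=\rho,\qquad a\ne a'\ \Rightarrow\ \big(\langle u_a,u_{a'}\rangle=0\ \text{ or }\ \langle\beta_a,\gamma_{a'}\rangle=0\big).\tag{6}$$

*The numbers $m$ and $\rho$, and the absolute values of all entries, are at most $2^{\mathcal O(\sqrt{\log N}\log\log N)}$.*

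*Proof.* Let $q$ be the least power of two with $h=q^2-1\ge\log N$. Since $\binom{2h}{h}\ge2^h$, we can choose $N$ distinct $h$-element sets $H_a\subseteq\{1,\dots,2h\}$. Newton's formula gives integers $c_r$ such that

$$\psi(e):=\prod_{i=1}^{q-1}(e+1-iq)=\sum_{r=0}^{q-1}c_r\binom er.$$

Index the coordinates by the sets $C\subseteq\{1,\dots,2h\}$ of size less than $q$, and put

$$\gamma_a(C)=\mathbf 1(C\subseteq H_a),\qquad\beta_a(C)=c_{|C|}\gamma_a(C),\qquad u_a(C)=\mathbf 1(C\subseteq H_a,\ |C|=q-1).$$

With $e=|H_a\cap H_{a'}|$, we have $\langle\beta_a,\gamma_{a'}\rangle=\psi(e)$ and $\langle u_a,u_{a'}\rangle=\binom e{q-1}\bmod 2$. By Lucas' theorem, the latter is $1$ exactly when $q$ divides $e+1$.

If $a=a'$, then $e+1=q^2$, and we take $\rho=\psi(h)>0$. If $a\ne a'$ and $q$ divides $e+1$, then $e+1\in\{q,\dots,(q-1)q\}$, so $\psi(e)=0$. This proves (6). Finally, $m$, $\rho$ and all $|c_r|$ are at most $(2q^2)^q$, and $q=\mathcal O(\sqrt{\log N})$. ∎

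**Lemma 4.** *For every $(N,\ell)$-axis sum $K$, there is a program on $G^N\times\mathbb F_2^c$, with $c\le\ell N^{1+o(1)}$, that applies $K$ to every copy in $\mathcal O(\ell N^{o(1)})$ passes. Its constants have $\mathcal O(\ell N^{o(1)}+\log(1+\|f\|))$ bits. It can be constructed in time polynomial in this bit length and in $2^{N\ell+c}$.*

*Proof.* If $N\le2$, apply the Walsh–Hadamard transform, multiply by the integer eigenvalues of $K$, transform again, and divide by $2^{N\ell}$. This takes $\mathcal O(\ell)$ passes.

If $N\ge3$, put $k=\lceil\sqrt N\rceil<N$. Add axes with $f_a=0$ until there are $k^2$ axes. The added axes only index copies. Label the axes by pairs $a=(i,j)\in\{1,\dots,k\}^2$, and take the vectors of Lemma 3 for these labels.

*Auxiliary coordinates.* Write the array index as $(v_{ij})\in G^{k\times k}$. Adjoin coordinates $z_1,\dots,z_k\in G^m$ and $y_1,\dots,y_k\in\mathbb F_2^m$. For $u\in\mathbb F_2^m$, $\zeta\in G^m$ and $g\in G$, write $\langle u,\zeta\rangle=\sum_ru_r\zeta_r\in G$ and $ug=(u_rg)_r\in G^m$. Define the following permutations of the index set, which we identify with their matrices:

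$$X_i(\zeta):\quad z_i\leftarrow z_i+\zeta,$$

$$Z_j(u):\quad y_j\leftarrow y_j+u,\qquad v_{lj}\leftarrow v_{lj}+\langle u,z_l\rangle\ \text{ for all }l.$$

All of them are involutions, and the maps $Z_j(u)$ commute with each other. Composing the updates gives

$$Z_j(u)X_i(\zeta)Z_j(u)=X_i(\zeta)\,T_{(i,j)}(\langle u,\zeta\rangle).\tag{7}$$

For $a=(i,j)$, set $Z_a=Z_j(u_a)$ and $F_a=\sum_gf_a(g)X_i(u_ag)$. By (7), $Z_{a'}$ commutes with $F_a$ whenever $\langle u_a,u_{a'}\rangle=0$. Also, since $\langle u_a,u_a\rangle=1$,

$$K':=\sum_aZ_aF_aZ_a=\sum_{a=(i,j)}\sum_gf_a(g)X_i(u_ag)T_a(g).$$

Every permutation in the last sum preserves $y$ and all the quantities $z_i'=z_i+\sum_ju_{(i,j)}v_{ij}$. In the coordinates $(v,z',y)$, the operator $K'$ thus applies $K$ to the copy indexed by each $(z',y)$. It suffices to compute $K'$.

*A double commutator.* Write $[P,Q]=PQ-QP$ and $M_{aa'}=\langle\beta_a,\gamma_{a'}\rangle$. If $a'\ne a$ and $M_{aa'}\ne0$, then (6) shows that $Z_{a'}$ commutes with $F_a$. It also commutes with $Z_a$. Summing first over $a'$ and then over $a''$, we obtain

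$$\sum_{a',a''}M_{aa'}M_{aa''}\big[Z_{a''},[Z_{a'},F_a]\big]=\rho^2\big[Z_a,[Z_a,F_a]\big]=2\rho^2(F_a-Z_aF_aZ_a).\tag{8}$$

For $1\le r,r'\le m$, put

$$Y_r=\sum_a\gamma_a(r)Z_a,\qquad W_{rr'}=\sum_a\beta_a(r)\beta_a(r')F_a,\qquad W=\sum_aF_a.$$

Summing (8) over $a$ and expanding the entries of $M$ gives

$$2\rho^2K'=2\rho^2W-\sum_{r,r'}\big[Y_{r'},[Y_r,W_{rr'}]\big].\tag{9}$$

The operators $W$ and $W_{rr'}$ are $(k,m\ell)$-axis sums in the coordinates $z_i$. After the substitution $v'_{lj}=v_{lj}+\langle y_j,z_l\rangle$, the map $Z_j(u)$ only translates $y_j$. Hence each $Y_r$ is a $(k,m)$-axis sum, up to a permutation of the index set.

A double commutator expands into four products of three operators. So (9) computes $K'$ with $12m^2+1$ recursive calls and $\mathcal O(m^2)$ other passes. Each call acts exactly on all its copies, so the calls can share the same additional copy bits. All the operators are integer matrices, so the final division by $2\rho^2$ is exact.

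*Cost.* The recursion has depth $h=\mathcal O(\log\log N)$. Let $\mu=2^{\mathcal O(\sqrt{\log N}\log\log N)}$ bound the quantities of Lemma 3 at all levels, and note that $\mu^{\mathcal O(h)}=N^{o(1)}$.

No axis ever has more than $\ell\mu^h$ bits. The number of passes is therefore at most $\mathcal O(\mu^2)^h\cdot\mathcal O(\ell\mu^h)=\ell N^{o(1)}$. Each level adds $\mathcal O(N\ell\mu^{h+1})$ index bits, which gives the bound on $c$. Every axis sum that occurs has weight at most $\mu^{\mathcal O(h)}\max(\|f\|,N)$, and its eigenvalues are bounded by its weight. This gives the bound on the constants. All tables are obtained by evaluating the formulas above at each index. ∎

*Proof of Lemma 2.* Increase $t$ by at most a constant factor so that $t+2=2^\ell$. Let $E_1$ and $E_2$ be the diagonal matrices whose entries are $t$ minus the row sums and $t$ minus the column sums of $A$, respectively. Then

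$$\hat A=\begin{pmatrix}A&E_1\\E_2&A^{\mathsf T}\end{pmatrix}$$

has nonnegative integer entries, and all its row and column sums equal $t$. It suffices to apply $\hat A$. Regard $\hat A[v',v]$ as the number of edges from $v$ to $v'$ in a directed multigraph $(V,E)$, where $|V|=2D$ and $|E|=t|V|$.

Let $\Omega=V_{\rm in}\sqcup E\sqcup V_{\rm out}$, where $V_{\rm in}$ and $V_{\rm out}$ are copies of $V$. Define two operators on the basis vectors of $\mathbb R^\Omega$. The operator $P$ sends $v_{\rm in}$ to the sum of the edges leaving $v$. The operator $Q$ sends an edge to its head in $V_{\rm out}$. Both vanish on all other basis vectors. Then $PQ=0$, while $QP$ acts as $\hat A$ from $V_{\rm in}$ to $V_{\rm out}$.

On arrays indexed by words in $\Omega^t$, let $P_i$ and $Q_i$ act on letter $i$, and put $\mathbf P=\sum_iP_i$ and $\mathbf Q=\sum_iQ_i$. Operators on different letters commute, so

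$$\mathbf Q\mathbf P-\mathbf P\mathbf Q=\sum_{i=1}^tQ_iP_i.\tag{10}$$

Say that a word has *type* $(r,r')$ if it has $r$ letters in $V_{\rm in}$ and $r'$ letters in $V_{\rm out}$. From type $(1,0)$ to type $(0,1)$, the operator (10) is a direct sum of $J_0=t|E|^{t-1}$ copies of $\hat A$. The copies are indexed by the position of the vertex letter and the values of the other letters. They fill a constant fraction of the array, because

$$|\Omega|^t=(1+2/t)^t|E|^t<8|E|^t=16J_0D.\tag{11}$$

To evaluate the left side of (10), we apply $\mathbf P$ twice and $\mathbf Q$ twice, each time to an array supported on a single type.

For $\mathbf P$, identify $\Omega$ with $V\times\mathbb F_2^\ell$ so that the fiber over $v$ consists of $v_{\rm in}$, $v_{\rm out}$ and the $t$ edges leaving $v$. Let $K$ be the $(t,\ell)$-axis sum with every $f_a\equiv1$, acting on the fiber coordinates. Between distinct words, its entry is $1$ if they differ in exactly one letter and the two values of that letter share a fiber. Otherwise it is $0$. Such a change takes type $(r,r')$ to type $(r-1,r')$ exactly when it replaces some $v_{\rm in}$ by an edge leaving $v$. Thus, on type $(r,r')$, we obtain $\mathbf P$ by applying $K$ and setting to zero all entries outside type $(r-1,r')$.

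For $\mathbf Q$, form the fibers from the edges entering $v$, and keep the entries of type $(r,r'+1)$.

We have used four calls to Lemma 4 and a constant number of other passes. Put $J=2^cJ_0$, which depends only on $D$ and $t$. By (11), a pass costs $\mathcal O(JD)$, and there are $\ell t^{o(1)}=\mathcal O(t^\varepsilon)$ passes. The bounds on $J$ and on the construction time follow from Lemma 4 and $\log J_0=\mathcal O(t\log(tD))$. Each pass lengthens the integers by at most one bit plus the length of a constant, which gives the last claim. ∎

## 5 Linear Time Cases

For margin rescaling, the coefficients are differences of ranks. This is the cancellation behind rank-based regression [9] and the comparison of inversions with rank displacements [6].

**Theorem 3 (Margin Rescaling).** *Given the sorted orders of $\Delta_i$ and of $\tau_i=s_i+\Delta_i$, the maximally violated constraint (2) can be computed exactly in $\mathcal O(n)$ time.*

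*Proof.* The selected pairs are those with $\Delta_i<\Delta_j$ and $\tau_i<\tau_j$. Each contributes $1$ to $\alpha_i$ and $-1$ to $\alpha_j$, and $\delta=-\sum_i\alpha_i\Delta_i$.

Let $\pi(i)$ and $\pi'(i)$ be the ranks of $i$ in the lexicographic orders of $(\Delta_i,-\tau_i,i)$ and $(-\tau_i,\Delta_i,i)$. Both follow from the given orders by counting sort. The two orders disagree exactly on the selected pairs $(i,j)$, where $i$ comes first in $\pi$ and $j$ comes first in $\pi'$. Hence $\alpha_i=\pi'(i)-\pi(i)$. ∎

**Theorem 4 (Omitting Few Pairs).** *For every integer $k\ge1$, one can compute in $\mathcal O(kn)$ time a constraint (1) that selects a subset of $\mathcal V$ and omits at most $kn\lceil R^{1/k}\rceil$ of its pairs.*

*Proof.* If $R=1$, then $\mathcal V$ is empty. Otherwise, run Algorithm 2 on the merged list of Algorithm 1, with $B=\lceil R^{1/k}\rceil$ and without step 4. There are at most $k$ rounds, each of cost $\mathcal O(n)$.

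Let $\mathcal V'\subseteq\mathcal V$ consist of the pairs whose source and query lie in different blocks in the round that separates their keys. The sweeps compute $\alpha^-$ for $\mathcal V'$. Sweeping over the same blocks backwards, with weights on the queries and suffix sums over the digits, computes $\alpha^+$ for $\mathcal V'$. Each of the $n$ queries loses fewer than $B$ sources per round. ∎

## 6 Discussion

Theorems 1 and 3 return exact maximally violated constraints. The optimization problem, the bounds on the number of iterations, and the generalization analysis of [3] are therefore unaffected. As in [3], our running times exclude forming the scores and the vector $\sum_i\alpha_i\phi_i$.

If the scores are unsorted reals and are sorted by comparisons, that step still costs $\Theta(n\log n)$. Theorem 1 then improves the work that follows the sort. For fixed-point scores it improves the combined cost.

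The gain in Theorem 1 is asymptotic. The batches of Section 4 are far too large for practical sample sizes, and we report no experiments. Theorems 3 and 4, by contrast, use only counting sorts and prefix sums.

## 7 Conclusions

We have shown that the exact slack-rescaled cutting plane for a complete preference graph can be found in $o(n\log n)$ time from sorted input, with no restriction on the loss values. The same bound holds for offline weighted dominance sums in general.

We do not claim that the bound is optimal. Our method needs block patterns to repeat, which limits blocks to polylogarithmic size and the saving to a factor of order $\log\log n$. We leave open whether $\mathcal O(n(\log n)^{1-c})$ time is possible for some $c>0$.
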